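# A Phase Transition for Bisimulation Metrics in Rapidly Mixing MDPs with Infinite State Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that rapid mixing does not remove the dependence of bisimulation metrics on the horizon $H=1/(1-c)$. Our examples are Markov decision processes on the two-dimensional torus. Under every action, the state is multiplied by a Gaussian integer of modulus $L>1$ and then takes a small step of fixed length in a uniformly random direction. The rewards are Lipschitz and satisfy a separation condition, which holds for a generic smooth reward with a single action. These processes mix faster than exponentially, and their value functions are Lipschitz uniformly in the discount. Yet as $c\to1$, both the largest and the average bisimulation distance have order $1$ if $L<2$, order $\sqrt H/\log H$ if $L=2$, and order $H$ if $L>2$. When $cL>\pi/2$ we also find the exact Hölder exponent of the metric and the optimal rate of approximation by finite MDPs.

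## 1 Introduction

A Markov decision process (MDP) with a continuous state space is usually solved through a finite model, and one needs a way of judging that model. Bisimulation metrics provide one. Ferns, Panangaden and Precup (2004) developed them for finite MDPs and later extended them to infinite state spaces with weakly continuous transitions (Ferns et al., 2005). Their metric $d^c$ bounds differences of optimal values. A change of $\delta$ in the transitions, measured in total variation, moves it by $O(\delta H^2)$, where $H=1/(1-c)$. They proposed the metric as a tool for analyzing approximation schemes.

Bounds on value functions often lose their horizon factors when the process mixes quickly, and one may hope that the metric behaves likewise. For finite ergodic chains it does (proposition 5.3). In general, however, the metric is the cost of an optimal coupling that cannot see the future (Ferns & Precup, 2014; Calo et al., 2024), and such couplings can be much slower than mixing.

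Kumar and Ramesh (2001) showed this for the Jerrum–Sinclair chain. Tsirelson constructed a time-inhomogeneous chain whose states at even times are independent, but whose copies cannot be reliably brought together without anticipation (see Ceillier & Leuridan, 2012). His example uses the fact that distinct lines barely intersect, and ours uses the same fact about circles. Doukhan and Truquet (2026) give uniformly ergodic autoregressions for which the synchronous coupling fails. On the approximation side, Delimpaltadakis and Gleizer (2025) bound from below the size of abstractions of deterministic systems. These works do not determine the size of a bisimulation metric.

In this paper we determine it, with matching upper and lower bounds, for the dynamics

$$x\longmapsto \lambda x+\rho e^{i\theta}\pmod{\mathbb Z[i]},\qquad \theta\text{ uniform}.$$

Here $\lambda$ is a Gaussian integer of modulus $L>1$, and $0<\rho\le1/(10L)$. Actions affect only the rewards, which are Lipschitz and separating in the sense of definition 2.1. For fixed small $\epsilon$ and $c\to1$, we obtain the following orders.

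| | $L<2$ | $L=2$ | $L>2$ |
|---|---|---|---|
| Lipschitz constant of $V^*$ | $O(1)$ | $O(1)$ | $O(1)$ |
| largest and average value of $d^c$ | $\Theta(1)$ | $\Theta(\sqrt H/\log H)$ | $\Theta(H)$ |
| states needed for value error $\epsilon H$ | $O(\epsilon^{-2})$ | $O(\epsilon^{-2})$ | $O(\epsilon^{-2})$ |
| states needed for metric error $\epsilon H$ | bounded in $H$ | bounded in $H$ | $(1/\epsilon)^{\Theta(H)}$ |

For $L>2$ the factor $H^2$ in the perturbation bound is also attained.

A local calculation suggests the threshold $L=2$, but it does not give the table. A coupling need not keep two trajectories close. It may let them separate along an orbit that the non-invertible dynamics will later merge, and the starting differences of such orbits are dense. Our lower bounds must control all of these strategies at once. At the threshold the strategies change the answer: the local calculation suggests $\sqrt H$, and they save exactly a factor of $\log H$.

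Section 2 defines the examples, and section 3 studies transport between two circles. The main theorems are in section 4. Section 5 compares the metric with the value function, section 6 treats finite approximants, and section 7 concludes.

## 2 Background

### 2.1 Markov Decision Processes

We work in the setting of Ferns et al. (2005): a Polish state space, finitely many actions, bounded continuous rewards $r^a$, and weakly continuous transition kernels.

Let $S=\mathbb C/\mathbb Z[i]$, with Lebesgue measure $m$, and let $|x|<1$ denote the distance from $x$ to $0$. We identify a point of $S$ with a shortest representative in $\mathbb C$ when convenient. Fix $\lambda\in\mathbb Z[i]$ with $L=|\lambda|>1$, so that $L\in\{\sqrt2,2,\sqrt5,\dots\}$. Multiplication by $\lambda$ preserves $m$. Every point has $L^2$ preimages, at mutual distances at least $1/L$.

Fix $0<\rho\le 1/(10L)$. Let $\sigma_p$ be the uniform measure on the circle $\mathcal C(p)$ with centre $p$ and radius $\rho$. A *circle MDP* has state space $S$, Lipschitz rewards, and transition kernel $P_x=\sigma_{\lambda x}$ under every action. We write

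$$R(x,y)=\max_a|r^a(x)-r^a(y)|,\qquad B=\sup R,$$

and choose $C_0>0$ with $R(x,y)\le C_0|x-y|$.

The letters $C$ and $\kappa$ denote positive constants that may change from line to line. They may depend on the MDP, but not on the discount unless we say so. We write $f\asymp g$ when $\kappa g\le f\le Cg$.

### 2.2 Bisimulation

Bisimulation is the largest equivalence relation under which related states have, for each action, equal rewards and equal probabilities of entering every measurable union of classes. Lower bounds require rewards that reveal something about the state.

**Definition 2.1.** A circle MDP is *separating* if bisimilar states $x,y$ always satisfy $\lambda x=\lambda y$.

An explicit example has four actions, whose rewards are the sines and cosines of $2\pi\operatorname{Re}x$ and $2\pi\operatorname{Im}x$. With a single action, a generic smooth reward is separating (see the appendix). From now on, circle MDPs are assumed to be separating.

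### 2.3 Metrics

For a bounded lower semicontinuous (lsc) semimetric $h$, the Kantorovich distance $T_K(h)(P,Q)$ is the supremum of $P(f)-Q(f)$ over bounded measurable $f$ that are 1-Lipschitz for $h$. By duality it is also the minimum of $\mathbb E\,h(X,Y)$ over couplings of $P$ and $Q$.

We use the following results of Ferns et al. (2005, theorem 4.1 and proposition 4.2). For $c\in(0,1)$ there is a unique bounded lsc semimetric satisfying

$$d^c(x,y)=\max_a\big(|r^a(x)-r^a(y)|+c\,T_K(d^c)(P^a_x,P^a_y)\big).$$

It is the limit of the iterates of this equation, and it vanishes exactly on bisimilar pairs. In particular, it is nondecreasing in $c$ and at most $BH$. We set

$$\Delta_c=\sup d^c,\qquad \omega_c(u)=\sup\{d^c(x,y):|x-y|\le u\},$$

and omit $c$ when it is understood.

Given $(x,y)$, we write $(x',y')$ for a coupling of $P_x$ and $P_y$. Expectation under a coupling that is optimal for $d^c$ is denoted by $\mathbb E^*$, so that $d=R+c\,\mathbb E^*d$.

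We often use a *comparison principle*. Suppose that $f$ is bounded and Borel, and that at every pair either $f(x,y)\le0$ or $f(x,y)\le c\,\mathbb Ef(x',y')$ for some coupling. Then $\sup f_+\le c\sup f_+$, so $f\le0$.

## 3 Probability Metrics on Circles

Throughout, $\theta$ is a uniform angle and $Z=L|\cos\theta|$. We have

$$\mathbb EZ^\beta=L^\beta\frac{\Gamma((\beta+1)/2)}{\sqrt\pi\,\Gamma(1+\beta/2)}\quad(\beta>-1),\qquad \mathbb EZ=\frac{2L}\pi,\qquad \mathbb E\log Z=\log\frac L2 .$$

**Lemma 3.1.** *Let $\varrho\in\{\rho,L\rho\}$ and $z\in S\setminus\{0\}$. Define $\xi_z$ so that $|z|\xi_z$ is the distance from $z+\varrho e^{i\theta}$ to the circle of radius $\varrho$ about $0$. Then $\xi_z\le1$ and $\mathbb E\xi_z^{-1/4}\le C$. If $|z|\le\varrho/2$, then*

$$\big|\,|z|\xi_z-|\langle z,e^{i\theta}\rangle|\,\big|\le C|z|^2, \tag{1}$$

*and for every Borel $f\ge0$ with $\mathbb Ef(|\cos\theta|)<\infty$,*

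$$\big|\mathbb Ef(\xi_z)-\mathbb Ef(|\cos\theta|)\big|\le C|z|\,\mathbb Ef(|\cos\theta|). \tag{2}$$

*Proof.* The point $\varrho e^{i\theta}$ lies on the circle, so $\xi_z\le1$. Put $t=|z|/\varrho$. If $t\ge3$, then $\xi_z\ge1/3$.

If $t<3$, all relevant distances are at most $5\varrho\le1/2$, so we may calculate in the plane. Measuring $\theta$ from the direction of $z$, we have $\xi_z=|W|$, where

$$W=\frac{|t+e^{i\theta}|-1}{t}=\frac{t+2\cos\theta}{|t+e^{i\theta}|+1}.$$

Thus $\xi_z\ge\frac25|\cos\theta+t/2|$. The density of $\cos\theta$ lies in $L^{3/2}$, so Hölder's inequality gives the moment bound.

For $t\le1/2$ we have $\cos\theta=W+t(W^2-1)/2$, which gives (1). This change of variables is an increasing bijection of $[-1,1]$. The density of $W$ at $w$, divided by that of $\cos\theta$ at $w$, is therefore

$$\frac{1+tw}{\sqrt{(1+t(1+w)/2)(1-t(1-w)/2)}}=1+O(t),$$

uniformly in $w$. This gives (2). □

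Define the *gap* of a pair to be $v=\lambda(x-y)$, and put $v'=\lambda(x'-y')$. Then $v'$ equals $\lambda v$ plus the difference of two points, each uniform on the circle of radius $L\rho$. Hence, under **every** coupling and simultaneously for all $w\ne\lambda v$,

$$|v'-w|\ge|\lambda v-w|\,\xi_{\lambda v-w}\qquad(\varrho=L\rho). \tag{3}$$

For upper bounds we begin with two particular couplings.

**Lemma 3.2.** *For all $x,z\in S$ and $u>0$,*

$$d(x,x+z)\le C_0\sum_{j\ge0}|\lambda^jz|, \tag{4}$$

$$\omega(u)\le C(1+\Delta)u+c\,\mathbb E\,\omega(uZ). \tag{5}$$

*Proof.* For (4), use the same noise in both copies and iterate.

For (5), it suffices to treat $u\le\rho/(2L)$, by enlarging $C$. Since the right side is nondecreasing in $u$, it suffices to bound $d(x,y)$ when $|x-y|=u$. Let $X=\lambda x+\rho e^{i\theta}$, and let $Y$ be its radial projection onto $\mathcal C(\lambda y)$. Then $|X-Y|=Lu\,\xi_v$, with $\varrho=\rho$.

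The angle of $Y$ is $\theta+\arg(1+ve^{-i\theta}/\rho)$. This is a diffeomorphism of the circle that moves points by $O(u)$ and has derivative $1+O(u)$. So the law of $Y$ is within $Cu$ of $P_y$ in total variation, and

$$d(x,y)\le C(1+\Delta)u+c\,\mathbb E\,d(X,Y). \tag{6}$$

Now use $d(X,Y)\le\omega(Lu\,\xi_v)$ and (2). □

## 4 Bisimulation Metrics

Suppose that $cL>\pi/2$. The convex function $\beta\mapsto c\,\mathbb EZ^\beta$ is below $1$ at $0$ and above $1$ at $1$. Hence there is a unique $\alpha=\alpha(c)\in(0,1)$ with

$$c\,\mathbb EZ^\alpha=1. \tag{7}$$

Equations of this kind are classical for random products (Kesten, 1973). So is the use of powers of the distance as test functions for a pair of trajectories (Baxendale & Stroock, 1988). Expanding (7) at $\alpha=0$, and using $\operatorname{Var}\log|\cos\theta|=\pi^2/12$, we find that as $c\to1$,

$$\frac2\alpha\sim\pi\sqrt{H/6}\quad(L=2),\qquad \frac2\alpha\sim2H\log\frac L2\quad(L>2). \tag{8}$$

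**Theorem 4.1.** *For a separating circle MDP with $cL>\pi/2$, there are constants, depending on $c$, such that for all $x,y$,*

$$\kappa\,|\lambda(x-y)|^{\alpha}\le d^c(x,y)\le C\,|x-y|^{\alpha}.$$

*Proof.* By (5), $\omega(u)\le C_1u+c\,\mathbb E\omega(uZ)$ for some $C_1$. Put

$$f(u)=Mu^\alpha-M'u,\qquad M'=\frac{C_1}{c\,\mathbb EZ-1},\qquad M=\Delta+M'L.$$

Then $f(u)=C_1u+c\,\mathbb Ef(uZ)$, and $f\ge\Delta$ on $[1,L]$. So the supremum of $(\omega-f)_+$ over $(0,L]$ is at most $c$ times itself, and hence is zero. This proves the upper bound.

For the lower bound, put $q=c\,\mathbb EZ^{1+\alpha}>1$ and $g(u)=u^\alpha(1+Ku)$. If $u=|v|$ is small, then (2) and (3), with $w=0$, give

$$c\,\mathbb E^*g(|v'|)\ge(1-C_2u)\,u^\alpha(1+Kqu),$$

where $C_2$ does not depend on $K$. Take $K=2C_2/(q-1)$. The right side is then at least $g(u)$ for all $u$ below some $\delta>0$.

On the compact set $\{|v|\ge\delta\}$, the lsc function $d$ is positive, so it has a positive minimum. Choose $\kappa$ with $\kappa g(|v|)\le d$ on that set, and apply the comparison principle to $\kappa g(|v|)-d$. □

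Our main theorem describes the dependence on the horizon.

**Theorem 4.2.** *For a separating circle MDP, as $c\to1$,*

$$\iint d^c\,dm\,dm\ \asymp\ \Delta_c\ \asymp\ \begin{cases}1&\text{if }L<2,\\ \sqrt H/\log H&\text{if }L=2,\\ H&\text{if }L>2.\end{cases}$$

*Proof.* If $L<2$, then $L=\sqrt2$ and $\mathbb EZ<1$. Iterating (5) gives $\omega(u)\le C(1+\Delta)u$. The kernel of $\lambda^k$ is $L^{-k}$-dense in $S$, so (4) yields

$$\Delta\le C_0k+C(1+\Delta)L^{-k}.$$

A large fixed $k$ shows that $\Delta\le C$. For the lower bound, $d^c\ge d^{1/2}>0$ almost everywhere when $c\ge1/2$.

The case $L>2$ follows from proposition 4.4 and $\Delta\le BH$. The case $L=2$ follows from propositions 4.5 and 4.6. □

The remaining lower bounds start by replacing the rewards with the running cost $|v|$.

**Lemma 4.3.** *Let $L\ge2$ and $c\ge0.9$. There is a bounded Borel function $G$ on $S\times S$ with $0\le G\le Cd^c$ and $G\ge|v|+c\,\mathbb E^*G$.*

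*Proof.* Let $d_0=d^{1/2}$, the metric with discount $1/2$. Then $d_0\le R+\frac12\mathbb E^*d_0$. Hence $F=3d-2d_0$ satisfies

$$F-c\,\mathbb E^*F=3R-2d_0+2c\,\mathbb E^*d_0\ge d_0.$$

Since $0.9\cdot4/\pi>1.1$, (2) and (3) give a $\delta>0$ such that $c\,\mathbb E^*|v'|\ge1.1|v|$ whenever $|v|\le\delta$. Choose $K$ with $Kd_0\ge11$ on $\{|v|\ge\delta\}$, and let $G=KF-10|v|$. Then $G-c\,\mathbb E^*G\ge|v|$ in both regions, and $G\le3Kd$. The comparison principle gives $G\ge0$. □

We also need notation for preimages. Given $v$ and $w$, put $w^*=v-(\lambda v-w)/\lambda$, using a shortest representative of $\lambda v-w$. Then

$$\lambda w^*=w,\qquad |\lambda v-w|\ge L|v-w^*|. \tag{9}$$

In particular, $w\mapsto w^*$ is injective.

### 4.1 Above the Threshold

By (4), the distance stays bounded as $c\to1$ whenever some power of $\lambda$ annihilates the gap. Our test function must therefore have a singularity at every such gap.

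**Proposition 4.4.** *Let $L>2$. There are $\mu>0$ and an integrable function $\Phi:S\to[1,\infty]$ such that, for all $c\ge0.9$ and all $x,y$,*

$$d^c(x,y)\ge\kappa H\,\Phi(v)^{-a},\qquad a=\mu^{-1}\log(1/c).$$

*In particular, $\iint d^c\,dm\,dm\ge\kappa H$.*

*Proof.* Since $\mathbb E\log Z>0$, there is $\beta\in(0,1/4]$ with $q=\mathbb EZ^{-\beta}<1$. Choose $q'$ with $\max(q,1/2)<q'<1$, and put $\eta=(1-q')/(2L^2)$. Let $b(w)=q'$ if $|w|<1/(2L)$, and $b(w)=\eta$ otherwise. Define

$$\nu(w)=\sum_{k\ge0:\ \lambda^kw=0}\ \prod_{j<k}b(\lambda^jw),\qquad \Phi(v)=\sum_w\nu(w)|v-w|^{-\beta}.$$

The sum of $b$ over the preimages of any point is at most $q'+L^2\eta<1$. So $\nu$ has finite total mass, and $\Phi$ is integrable. Also $\nu(0)\ge1$ and $\nu(w)\ge b(w)\nu(\lambda w)$.

By lemma 3.1 and (3), every coupling satisfies

$$\mathbb E|v'-w|^{-\beta}\le\big(\mathbb E|\cos\theta|^{-\beta}\big)\,|\lambda v-w|^{-\beta}+C.$$

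With (9) this gives

$$\mathbb E\Phi(v')\le q\sum_w\nu(w)|v-w^*|^{-\beta}+C.$$

Since $\nu(w)\le\nu(w^*)/b(w^*)$, the right side is always at most $C\Phi(v)$.

If $|v|\le1/(4L)$, the terms with $|w^*|\ge1/(2L)$ have a bounded sum, so $\mathbb E\Phi(v')\le(q/q')\Phi(v)+C$. As $\Phi(v)\ge|v|^{-\beta}$, there is $\mu>0$ such that this is at most $e^{-\mu}\Phi(v)$ for all sufficiently small $|v|$. Combining the two estimates, we have for all $v$

$$\mathbb E\Phi(v')\le e^{-\mu+C|v|}\Phi(v).$$

Let $\psi=\Phi^{-a}\in[0,1]$. By Jensen's inequality and $ce^{a\mu}=1$,

$$c\,\mathbb E^*\psi(v')\ge\psi(v)-Ca|v|.$$

Lemma 4.3 and the comparison principle give $\psi\le CaG\le Cd/H$. Finally, $v$ is uniform when $x,y$ are independent and uniform, and $\int\psi\ge(\int\Phi)^{-a}\ge\kappa$. □

### 4.2 At the Threshold

Now let $L=2$, so that $\lambda\in\{\pm2,\pm2i\}$ and $\alpha\asymp H^{-1/2}$. We take $H$ to be sufficiently large throughout.

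A *digit* is a number $\pm2^{-j}$ or $\pm i2^{-j}$ with $j\ge1$. By (4),

$$d(x,x+g)\le C_0\quad\text{for every digit }g. \tag{10}$$

A coupling can thus aim at a digit instead of at zero, for a fixed price. The next proof pays that price only when the noise reduces the remaining error by a power of $H$.

**Proposition 4.5.** *If $L=2$, then $\Delta_c\le C\sqrt H/\log H$.*

*Proof.* Put $a=H^{-1/4}$, $\zeta=H^{-1/8}$ and

$$f(u)=Mu^\alpha+M'u^a+1,\qquad M=\frac{100(C_0+1)}{\alpha\log H},\qquad M'=\frac{32C_0}a .$$

Let $D=\sup_{0<u\le1}(\omega(u)-f(u))_+$. We show that $D\le cD$. It follows that $D=0$ and $\Delta\le f(1)$, which is the claim.

*Large distances.* Let $|z|\le u\le1$. Round $z$ to the lattice $2^{-j}\mathbb Z[i]$, where $u/4<2^{-j}\le u/2$. The result is a sum of at most eight digits and lies within $u/2$ of $z$. By (10), $\omega(u)\le\omega(u/2)+8C_0$.

For $u\ge H^{-3}$ we have $u^a\ge1/2$, so $f(u)-f(u/2)\ge M'a/4=8C_0$. By repeated halving, it is enough to prove that $d(x,y)\le f(u)+cD$ whenever $0<u=|x-y|\le H^{-3}$.

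Since $\mathbb E\log Z=0$, we have $\mathbb EZ^a\le1+Ca^2$. Together with (7), this gives

$$c\,\mathbb Ef(uZ)\le f(u)-H^{-1}+Cau^a. \tag{11}$$

*The case $u^a\le1/H$.* By (5) and (11),

$$d(x,y)\le f(u)+cD-H^{-1}+CaH^{-1}+CH^{-2}\le f(u)+cD.$$

*The case $u^a>1/H$.* Here $u^\alpha\ge H^{-\alpha/a}\ge1/2$. Put $s=|v|=2u$. Choose a digit $g$ with $s/2<|g|\le s$ along the coordinate axis on which $v$ has the smaller component. Then

$$|\det(v,v-g)|\ge \frac{s^2}{2\sqrt2},\qquad \frac s{\sqrt2}\le|v-g|\le2s.$$

Let $E$ be the set of angles with $|\langle v-g,e^{i\theta}\rangle|\le\zeta s$. It consists of two arcs and has probability at least $\zeta/\pi$. On $E$, the inequality

$$|\det(v,v-g)|\le2s\,|\langle v,e^{i\theta}\rangle|+\zeta s^2$$

gives $|\langle v,e^{i\theta}\rangle|\ge s/8$. Let $X=\lambda x+\rho e^{i\theta}$. By (1), on $E$ the point $X$ is at distance at least $s/10$ from $\mathcal C(\lambda y)$ and at most $2\zeta s$ from $\mathcal C(\lambda y+g)$.

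Off $E$, let $Y$ be the radial projection of $X$ onto $\mathcal C(\lambda y)$. On $E$, let $Y+g$ be its radial projection onto $\mathcal C(\lambda y+g)$. On each of the four arcs, the angle of $Y$ is $\theta+O(u)$, with derivative $1+O(u)$. So the law of $Y$ is again within $Cu$ of $P_y$, and (6) holds.

The choice of $M$ ensures that

$$f(s/10)-f(2\zeta s)\ge M(s/10)^\alpha\big(1-(20\zeta)^\alpha\big)\ge\frac{M\alpha\log H}{100}=C_0+1.$$

Using (10) on $E$, we obtain $d(X,Y)\le f(s\xi_v)+D-\mathbf 1_E$. Now (6), (2) and (11) give

$$d(x,y)\le f(u)+cD+CH^{-2}+Ca-c\zeta/\pi\le f(u)+cD.\qquad\square$$

No strategy saves more than this logarithm. To prove it we again sum over all possible targets. We can no longer apply Jensen's inequality at every step, because there is no drift to absorb the loss. Instead we show that a single step can make progress towards only one significant target.

**Proposition 4.6.** *If $L=2$, then $\iint d^c\,dm\,dm\ge\kappa\sqrt H/\log H$.*

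*Proof.* Let $K_k=2^{-k}\mathbb Z[i]/\mathbb Z[i]$ be the kernel of $\lambda^k$. For $w\in K_k$, let $n(w)$ be the least number of digits whose sum is $w$ in $S$. In a shortest representation the real digits have distinct sizes, since two of equal size can be merged or removed. The same holds for the imaginary digits. We record three facts.

1. A shortest representation of $w\in K_k$ uses only the $4k$ digits of size at least $2^{-k}$. So at most $(4k)^j$ points of $K_k$ have $n(w)=j$.
2. Every preimage $w^*$ of $w$ has $n(w^*)\le n(w)+2$. Indeed, divide a representation by $\lambda$ and add an element of $K_1$.
3. If $|w|<1/4$, then $n(w/\lambda)\le n(w)$. Indeed, a shortest representation then sums to $w$ in $\mathbb C$. Otherwise one coordinate of the sum would exceed $3/4$ in absolute value. That coordinate would contain $\pm(\frac12+\frac14)$, which can be shortened to $\mp\frac14$.

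Put $T=\lceil H\rceil$ and $\eta=T^{-4}$. Small constants $\beta\le1/4$ and $\delta\le\min(1/16,\rho/2)$ will be fixed in step 3. Put $a=\alpha/\beta$, which is at most $1$ for large $H$. For $0\le k\le T$, define

$$\Phi_k(v)=\sum_{w\in K_k}\eta^{n(w)}|v-w|^{-\beta}\ge1,\qquad\psi_k=\Phi_k^{-a}\in[0,1].$$

We claim that, for $1\le k\le T$ and every coupling,

$$c\,\mathbb E\psi_{k-1}(v')\ge\psi_k(v)-C\alpha\big(|v|\log T+1/T\big). \tag{12}$$

If $v\in K_k$, then $\psi_k(v)=0$ and there is nothing to prove. Assume otherwise, and write $\bar v=\lambda v\notin K_{k-1}$.

*Step 1: the deterministic motion.* By (9) and fact 2, $\Phi_{k-1}(\bar v)\le\eta^{-2}\Phi_k(v)$. Lemma 3.1 and (3) then give $\mathbb E\Phi_{k-1}(v')\le C\eta^{-2}\Phi_k(v)$. By Jensen's inequality,

$$c\,\mathbb E\psi_{k-1}(v')\ge\psi_k(v)-H^{-1}-Ca\log T.$$

This proves (12) when $|v|>\delta$.

From now on let $|v|\le\delta$. For $|w|<1/4$ we have $|\bar v-w|=2|v-w/\lambda|$, and fact 3 applies. The remaining $w$ are nonzero and satisfy $|\bar v-w|\ge1/8$, so by fact 1 their terms sum to at most $C/T$. Hence

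$$\Phi_{k-1}(\bar v)\le2^{-\beta}(1+C/T)\,\Phi_k(v). \tag{13}$$

*Step 2: only one significant target can gain.* For $w\in K_{k-1}$, put

$$p_w=\frac{\eta^{n(w)}|\bar v-w|^{-\beta}}{\Phi_{k-1}(\bar v)},\qquad X_w=\Big(\frac{|\bar v-w|}{|v'-w|}\Big)^\beta,\qquad t_w=\xi_{\bar v-w}^{-\beta}-1\ge0.$$

The $p_w$ sum to $1$, and $X_w\le1+t_w$ by (3). We must bound

$$Q=\frac{\Phi_{k-1}(v')}{\Phi_{k-1}(\bar v)}=\sum_wp_wX_w.$$

Call $w$ *reducible* if some shortest representation of it contains a digit $g$ with $|g|\le T|\bar v-w|$. In that case $p_w\le\eta(T+1)^\beta p_{w-g}$. Each point arises as $w-g$ in at most $4T$ ways, so the reducible points have total weight at most $C/T$.

Let $I$ be the set of the other points. It contains $0$. Each nonzero $w\in I$ lies in a dyadic lattice of spacing greater than $T|\bar v-w|$. In particular, all $w\in I$ satisfy $|\bar v-w|\le\max(2\delta,1/T)=2\delta$.

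Take distinct $w,w'\in I$ with $|\bar v-w'|\le|\bar v-w|$. They lie in a common lattice of spacing greater than $T|\bar v-w'|$, so

$$|\bar v-w|\ge(T-1)|\bar v-w'|.$$

If $X_{w'}>1$, then $|v'-\bar v|\le2|\bar v-w'|$, and therefore $X_w\le1+C/T$. Thus at most one $w\in I$ has $X_w>1+C/T$. Since $\mathbb Et_w\le C$ for every $w$, we conclude that

$$Q\le1+\max_{w\in I}p_wt_w+\mathcal E,\qquad \mathcal E\ge0,\quad\mathbb E\mathcal E\le C/T. \tag{14}$$

*Step 3: the choice of target gives no advantage.* Let $o\in I$ have the largest weight, and put $F_w=(t_w-t_o)_+-t_o$. With sums taken over $I\setminus\{o\}$,

$$\max_{w\in I}p_wt_w\le p_ot_o+\sum p_w(t_w-t_o)_+\le t_o+\sum p_wF_w.$$

The function $s\mapsto s^{-a}$ is decreasing and convex. Its tangent at $1+t_o$, together with (14), gives

$$Q^{-a}\ge(1+t_o)^{-a}-a(1+t_o)^{-1-a}\Big(\sum p_wF_w+\mathcal E\Big). \tag{15}$$

Since $1-2t_o\le(1+t_o)^{-1-a}\le1$, we have

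$$(1+t_o)^{-1-a}F_w\le t_w-t_o-\min(t_w,t_o)+2t_o^2. \tag{16}$$

For $0<\xi\le1$,

$$\beta\log(1/\xi)\le\xi^{-\beta}-1\le\beta\,\xi^{-1/4}\log(1/\xi).$$

So (2) gives $|\mathbb Et_w-\mathbb Et_o|\le C\delta\beta$ and $\mathbb Et_o^2\le C\beta^2$.

For small $\delta$, (2) also shows that each of $\xi_{\bar v-w}$ and $\xi_{\bar v-o}$ exceeds $\cos(\pi/8)$ with probability at most $1/3$. Hence $\mathbb E\min(t_w,t_o)\ge\kappa\beta$.

The constants in these three estimates are independent of $\beta$ and $\delta$. Fix $\beta$ and $\delta$ so small that the right side of (16) has nonpositive expectation. Then (15) becomes

$$\mathbb EQ^{-a}\ge\mathbb E\,\xi_{\bar v-o}^{\alpha}-C\alpha/T.$$

Because $p_o\ge p_0$, we have $|\bar v-o|\le|\bar v|=2|v|$. Apply (2) to the function $1-\xi^\alpha$, which is at most $\alpha\log(1/\xi)$. This gives

$$\mathbb EQ^{-a}\ge\mathbb E|\cos\theta|^\alpha-C\alpha(|v|+1/T).$$

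Multiply by $c\,\psi_{k-1}(\bar v)$, and use (13) and $c\,2^\alpha\mathbb E|\cos\theta|^\alpha=1$. This proves (12).

*Step 4: summation.* By (12), lemma 4.3 and induction on $k$,

$$\psi_k(v)\le c^k+C\alpha\big(G(x,y)\log T+k/T\big).$$

Take $k=T$ and integrate over $x$ and $y$. By fact 1, $\int\Phi_T\le C$, so $\int\psi_T\ge C^{-a}$, which tends to $1$. On the other side, $c^T\le1/e$ and $\alpha\to0$. Therefore $\iint G\ge\kappa/(\alpha\log T)$. Since $G\le Cd$, the proposition follows. □

## 5 Value Function Bounds

Ferns et al. (2005, theorem 5.1) prove that $|V^*(x)-V^*(y)|\le d^c(x,y)$ whenever the discount $\gamma$ of the planning task is at most $c$. In our examples the left side shows no phase transition.

**Theorem 5.1.** *In a circle MDP, for $k\ge7$, the $k$-step law from $x$ has a density $p_k(\cdot-\lambda^kx)$ with*

$$\|p_k-1\|_{C^1}\le C^kL^{-k(k-1)/4}.$$

*Moreover, $|V^*(x)-V^*(y)|\le C|x-y|$ for all $\gamma\in(0,1)$.*

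*Proof.* The state after $k$ steps is $\lambda^kx+\sum_{j<k}\lambda^j\rho e^{i\theta_j}$, with independent uniform angles. At a frequency $\ell\in\mathbb Z[i]\setminus\{0\}$, the law of the sum has Fourier coefficient $\prod_{j<k}J_0(2\pi\rho L^j|\ell|)$. The Bessel function satisfies $|J_0(t)|\le t^{-1/2}$. So the coefficient is at most $C^kL^{-k(k-1)/4}|\ell|^{-k/2}$ in absolute value. The first claim follows because $\sum_\ell|\ell|^{-5/2}<\infty$.

With $\bar r=\max_ar^a$, we have $V^*=\sum_k\gamma^kP^k\bar r$. The Lipschitz constant of $P^k\bar r$ is at most $C_0L^k$ for $k<7$, and at most $CL^k\|\nabla p_k\|_\infty$ for $k\ge7$. These bounds are summable. □

For $L>2$, proposition 4.4 now shows that the value bound is loose by a factor of order at least $H$ at almost every pair of states.

We turn to perturbations. Suppose that two MDPs have the same rewards, and that their kernels are everywhere within $\delta$ in total variation. Proposition 4.3 of Ferns et al. (2005) says that their metrics differ by at most $2Bc\,\delta H^2$.

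**Corollary 5.2.** *Consider a separating circle MDP with $L>2$, and replace $P_x$ by $(1-\delta)P_x+\delta m$. There is a constant $K$ such that, for $\delta=K/H$ and large $H$, the metric changes by at least $\kappa\delta H^2$ in the uniform norm. Every difference $V^*(x)-V^*(y)$ changes by at most $C\delta$.*

*Proof.* The replacement multiplies each Kantorovich distance between transition laws by $1-\delta$. So the new metric is $d^{c(1-\delta)}\le B/(c\delta)$. The old metric has diameter at least $\kappa H$. For large fixed $K$, the change is therefore at least $\kappa H/2=\kappa\delta H^2/(2K)$.

Since $m$ is invariant, the new value function is $\sum_k\gamma^k(1-\delta)^kP^k\bar r$ plus a constant. So value differences change by at most $\delta\sum_kk\operatorname{osc}(P^k\bar r)\le C\delta$. □

These effects depend on the kernel being only weakly continuous. The following standard coupling argument covers, in particular, finite irreducible aperiodic chains.

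**Proposition 5.3.** *Consider an MDP whose actions share a kernel $P$ that is continuous in total variation. Suppose that $P^k_x\ge\epsilon\pi$ for all $x$, for some $k$, some $\epsilon>0$ and some probability measure $\pi$. Then $\sup_c\Delta_c<\infty$.*

*Proof.* Choose a neighbourhood $U$ of a point in the support of $\pi$ on which all transition laws are within $1/2$ of each other. Then $d\le B+\Delta-\frac\Delta2\mathbf 1_{U\times U}$. Running two copies independently for $k$ steps gives

$$\Delta\le(k+1)B+\Delta-\tfrac12\epsilon^2\pi(U)^2\Delta.\qquad\square$$

## 6 Finite Approximants

Call a finite MDP with the same actions an *$\epsilon$-approximant* if every $x\in S$ is within distance $\epsilon$ of one of its states. Here $d^c$ is computed in the disjoint union of the two MDPs, and by uniqueness it restricts to the original metric on $S$. The rewards and transitions of the approximant are arbitrary. Let $N_c(\epsilon)$ be the least number of states of an $\epsilon$-approximant.

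For upper bounds we use a grid of mesh $h$, where $1/h$ is an integer. The *grid MDP* has a state $\hat z$ for each of the $h^{-2}$ grid points $z$. This state has the rewards of $z$, and its successor is a sample of $P_z$ rounded to the grid.

**Lemma 6.1.** *For every $b\in(0,1)$ and $k\ge0$, the grid MDP is an $\epsilon$-approximant with*

$$\epsilon=\min\big\{H\big(\omega_b(h)+(c-b)_+\Delta_b\big),\ \ CL^kh+BHc^k\big\}.$$

*Its optimal value function approximates $V^*$ to within $Ch/(1-\gamma)$.*

*Proof.* Let $D=\sup_{x,z}(d^c(x,\hat z)-d^b(x,z))$. Couple $P_x$ and $P_z$ optimally for $d^b$, and round the second sample. This gives

$$D\le(c-b)_+\Delta_b+c\,\omega_b(h)+cD.$$

Taking $z$ nearest to $x$ and using $1+cH=H$ proves the first bound.

Next let $D(u)=\sup\{d^c(x,\hat z):|x-z|\le u\}\le BH$. Using the same noise in both processes gives $D(u)\le C_0u+cD(Lu+h)$. Iterating $k$ times from $u=h$ proves the second bound.

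Finally, by theorem 5.1, the largest value error $e$ at a grid point satisfies $e\le\gamma(e+Ch)$. Passing to other points adds at most $Ch$. □

Thus $O(\epsilon^{-2})$ states always suffice for value error $\epsilon/(1-\gamma)$. The metric can require far more.

**Theorem 6.2.** *For a separating circle MDP, the following hold.*

1. *If $cL>\pi/2$, then $N_c(\epsilon)\asymp\epsilon^{-2/\alpha(c)}$ for $0<\epsilon\le1$, with constants depending on $c$.*
2. *If $L\le2$, then $\sup_cN_c(\epsilon H)<\infty$ for every $\epsilon>0$.*
3. *If $L>2$, there is $\epsilon_0>0$ such that $\log N_c(\epsilon H)\asymp H\log(1/\epsilon)$, uniformly for $c\ge0.9$ and $0<\epsilon\le\epsilon_0$.*

*Proof.* An $\epsilon$-approximant with $N$ states yields a cover of $S$ by at most $N$ balls of $d^c$-radius $2\epsilon$ with centres in $S$.

For part 1, theorem 4.1 shows that each such ball has measure at most $C\epsilon^{2/\alpha}$, because multiplication by $\lambda$ preserves $m$. The matching upper bound follows from theorem 4.1 and lemma 6.1 with $b=c$.

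For part 2, theorem 4.2 lets us choose $b\ge0.9$ with $(1-b)\Delta_b\le\epsilon/2$. Then choose $h$ with $\omega_b(h)\le\epsilon/2$. This is possible by theorem 4.1 if $L=2$, and by the Lipschitz bound in the proof of theorem 4.2 if $L<2$. By lemma 6.1, this one grid works for every $c$.

For part 3, proposition 4.4 and Markov's inequality show that a ball of radius $2\epsilon H$ has measure at most $(C\epsilon)^{1/a}\int\Phi$, where $1/a\asymp H$. This gives the lower bound. For the upper bound, apply lemma 6.1 with $k=\lceil H\log(2B/\epsilon)\rceil$ and $h\asymp\epsilon L^{-k}$. □

By (8), the exponent $2/\alpha$ in part 1 grows like $\pi\sqrt{H/6}$ at the threshold and like $2H\log(L/2)$ above it, although the state space is two-dimensional.

## 7 Conclusion

We have determined how the bisimulation metric grows with the horizon in a family of weakly continuous MDPs that mix faster than exponentially. Above the threshold, the general bounds $O(H)$ on the metric and $O(\delta H^2)$ on its perturbation are both attained. Uniform ergodicity alone therefore cannot improve their order. For small fixed $\epsilon$, any finite model with metric error $\epsilon H$ is then exponentially large in the horizon, while one fixed grid gives value error $\epsilon H$ at every horizon.

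Proposition 5.3 shows that, for uncontrolled dynamics, continuity in total variation together with a Doeblin condition keeps the metric bounded. Two questions remain. We have not identified the leading constants in theorem 4.2. Our treatment of the threshold also uses the arithmetic of multiplication by $2$, and we do not know whether the logarithmic saving persists for nonlinear expanding maps.

## Appendix

**Lemma A.1.** *Fix $\lambda$ and $\rho$. For all $r$ outside a meagre subset of $C^\infty(S)$, the circle MDP with one action and reward $r$ is separating.*

*Proof.* We use a standard transversality argument. Let $U$ be a $k$-dimensional manifold, and let $F:C^\infty(S)\times U\to\mathbb R^{k+1}$ be one of the two smooth maps given below. We claim that only a meagre set of $r$ admits a point $u$ at which $F(r,u)=0$ and $D_rF(r,u)$ is onto.

Near such a pair $(r,u)$, choose a $(k+1)$-dimensional subspace $E\subset C^\infty(S)$ and a closed neighbourhood $\mathcal N\times K$, with $K$ compact, on which $D_rF|_E$ is invertible. The set of $r\in\mathcal N$ for which $F(r,\cdot)$ has a zero in $K$ is closed. By the implicit function theorem, its intersection with any translate of $E$ is covered by countably many smooth images of open subsets of $U$. That intersection is therefore null, so the set is nowhere dense. Countably many such neighbourhoods suffice, which proves the claim.

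First take $U=S$ and

$$F(r,p)=\big(r(p+\rho i^j)-r(p+\rho)\big)_{j=1,2,3}.$$

Here $D_rF$ is always onto. Hence a generic $r$ is nonconstant on every circle $\mathcal C(p)$.

Next take $U=\{(p,q):p\ne q\}$ and

$$F(r,p,q)=\big(\sigma_p(r^j)-\sigma_q(r^j)\big)_{j=1,\dots,5}.$$

If $D_rF$ is not onto, there is a nonzero polynomial $\Pi$ such that the signed measure $\Pi(r)(\sigma_p-\sigma_q)$ vanishes. Distinct circles meet in finitely many points, so $\Pi(r)=0$ on $\mathcal C(p)$. This forces $r$ to be constant on $\mathcal C(p)$.

Thus, for generic $r$, the laws of $r$ under $\sigma_p$ and $\sigma_q$ differ whenever $p\ne q$. Bisimilar states $x,y$ give the next reward the same law, so $\lambda x=\lambda y$. □
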